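# Why can forgetful sellers be better off? A short proof for Cotton's price-setting game with learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Cotton's (2005) pricing game, myopic sellers post prices from a finite grid to buyers with a common valuation, and take the past transactions they observe at face value. Cotton shows that a convention emerges under perfect information, long but finite memory, and random observation, and argues that the last two can benefit sellers. This paper proves his convergence results by two short arguments, recovers his comparisons, and gives an example with a strict gain. A separate argument shows that two kinds of forgetting lead almost surely to the highest sale price attainable under any rule for observing the past. These are a finite memory longer than the number of prices above the valuation, and independent observation of each period with a constant probability strictly between zero and one.

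*JEL Classification Numbers: C73, D83. Keywords: learning, posted prices, limited memory, conventions.*

## 1 Introduction

A seller who knows that a price has been accepted can charge it again without risk. If she also knows that a somewhat higher price has been refused, she may see little reason to try anything in between. Learning can then stop short of what buyers would pay, and a seller who has forgotten the refusal may do better.

That experimentation can end too early is a familiar theme (see Aghion, Bolton, Harris and Jullien 1991). So is the influence of memory on long-run play (Young 1993; Hurkens 1995). Cotton (2005) joins the two in a posted-price game with three cases of seller information. When sellers see the whole past, the process reaches a *permanent convention*. When they see a long enough window of recent periods, it reaches a *repeatedly-reoccurring convention*. When they see each past period with a fixed probability, it reaches a *convention in probability*.

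His main result consists of these convergence statements (his Propositions 6, 8 and 12) together with the comparison of the resulting prices and payoffs (his Propositions 7, 9, 11 and 13, and Section 3.5). We prove all of these propositions and the payoff comparison. Cotton's proofs are the only earlier ones we know of.

The simplification lies in the convergence proofs. For finite memory, Cotton bounds the time until all rejections are forgotten, builds a tree of the price ranges that can follow, and studies its terminal nodes. We look only at the smallest upper bound that sellers face infinitely often. Continued experimentation below it would produce a smaller one, so it must support a convention. The same argument covers perfect information.

For random observation, Cotton follows the distributions of both ends of the price range and sorts rejected prices by the replies they induce. He also passes from the fact that certain probabilities increase to the conclusion that they tend to one, a step that needs justification. We use a single inequality: a price that has been announced $n$ times is overlooked with probability $(1-\rho)^n$. Utilities and priors play no part. Both of our arguments use the conditional Borel–Cantelli lemma, and only the half of it that has a one-line proof.

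Several ideas are Cotton's, and we keep them. He identifies the long-run price as the highest price ever accepted, and observes that long memory preserves the latest sale. He obtains low prices from pessimistic priors, and compares the three cases by letting them agree over an initial stretch of play.

We add an example with a strict gain, since Cotton's comparison propositions give only weak inequalities. We also identify the long-run price under forgetting, a result on which nothing else depends. Its proof uses sets closed under best replies, in the spirit of Basu and Weibull (1991) and Hurkens (1995). Fainmesser, Galeotti, Momot and Renou (2026) find a related ceiling on what can be learned by concealing history from short-lived sellers. Their sellers, unlike Cotton's, know the disclosure policy and draw inferences from it.

Section 2 sets out the game, Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

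## 2 Model

Prices lie in $D=\{V_{\min},V_{\min}+\delta,\dots,V_{\max}\}$, and intervals of prices are understood as subsets of $D$. All buyers have valuation $V_\beta\in D$ and accept exactly the prices $p\le V_\beta$. Write
$$\bar V=V_{\max}+\delta,\qquad K=\frac{V_{\max}-V_\beta}{\delta}.$$
Thus $K$ is the number of prices that buyers reject.

In each period $t=1,2,\dots$, a seller type $\alpha$ is drawn independently from a finite set $A$, with probability $\pi(\alpha)>0$. Her utility $u_\alpha(p)$ from a sale is positive and increasing on $D$, and a rejection gives her zero. Her prior $f_\alpha$ over the valuation has full support on $D$.

The seller observes some past prices and whether they were accepted:

- Under *perfect information*, she sees every past period.
- Under *memory $m$*, she sees the last $m$ periods.
- Under *random observation*, she sees each past period with probability $\rho\in(0,1)$, independently of all other draws.

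Her *lower bound* $a$ is the highest accepted price she sees, or $V_{\min}$ if there is none. Her *upper bound* $b$ is the lowest rejected price she sees, or $\bar V$ if there is none. She conditions her prior on the *range* $[a,b)$, infers nothing from missing records, and maximizes current expected utility. Any price outside the range is worse than $a$, so her *best replies* are the solutions of
$$\max_{p\in[a,b)}\ u_\alpha(p)\,\frac{f_\alpha([p,b))}{f_\alpha([a,b))}.\tag{1}$$
She announces a best reply $p_t$. Ties are broken by a lottery that depends on her type and range and gives every best reply positive probability.

Finiteness of $A$ matters only for the averages in Proposition 7(i). These extend to a countable pool with $\sum_\alpha\pi(\alpha)u_\alpha(V_{\max})<\infty$: merge the types outside a large finite set, whose contribution is arbitrarily small by the strong law of large numbers.

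## 3 Analysis

### 3.1 Conventions

We use the characterization of a convention that Cotton gives after his Definition 2.

**Definition 1** *A range $[a,b)$ is a **convention** at price $a$ if $a$ is the only best reply of every type. The process is in a convention whenever the current seller's range is one.*

**Definition 2** *A price $p$ is*

- *a **permanent convention** if, from some period on, the process is always in a convention at $p$;*
- *a **repeatedly-reoccurring convention** if the process is in a convention at $p$ infinitely often, and in conventions at other prices only finitely often;*
- *a **convention in probability** if, for every type, the probability of announcing $p$ in period $t$, given the past, tends to one.*

One cannot require the process to keep leaving a repeatedly-reoccurring convention. With the pessimistic priors of Proposition 3 below, it never leaves, whatever sellers observe.

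In all three cases the candidate is the same random price,
$$p^*=\max\big(\{V_{\min}\}\cup\{p_t: t\ge1,\ p_t\le V_\beta\}\big).$$
By definition $p^*\le V_\beta$, and every announcement above $p^*$ is rejected. We write $p^*_{pc}$, $p^*_{rrc}$ and $p^*_{cip}$ for its values under perfect information, memory $m$ and random observation.

### 3.2 Perfect Information

The benchmark is given by Cotton's Propositions 6 and 7.

**Proposition 3** *Under perfect information, $p^*_{pc}$ is almost surely a permanent convention. If $V_\beta>V_{\min}$, then for any utility functions there are priors for which $p^*_{pc}<V_\beta$.*

We prove this together with the next result, by treating perfect information as memory $m=\infty$.

### 3.3 Observing Recent Transactions

A rejected price is not tried again while it is remembered. A window of more than $K$ periods therefore always contains a sale, and sale prices cannot fall. This leads to Cotton's Proposition 8.

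**Proposition 4** *Under memory $m$ with $K<m<\infty$, the price $p^*_{rrc}$ is almost surely a repeatedly-reoccurring convention. Infinitely often, the convention holds for $m$ consecutive periods.*

The second sentence shows that the convention is also maintained from one period to the next, as Cotton's Definition 2 asks.

### 3.4 Observing Random Past Periods

A price above $p^*$ is either abandoned or rejected so often that sellers rarely miss it. A seller who sees $p^*$ is then almost certain to repeat it, and each repetition makes $p^*$ harder to miss. This gives Cotton's Proposition 12.

**Proposition 5** *Under random observation, $p^*_{cip}$ is almost surely a convention in probability. Moreover, $\Pr(p_t=p^*_{cip})\to1$.*

The proof needs only that past periods are seen independently, each with probability at least $\rho$. It therefore also covers probabilities that decline with age to a positive limit, a case Cotton states without proof.

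### 3.5 Long-Term Gains from Forgetting

To compare the three cases, we run them on the same *draws*. A draw specifies the period's seller type and the best reply she would select at each range. Following Cotton, the pool is *quasi-homogeneous* if, under perfect information, the permanent convention is almost surely reached by some fixed period. The next statement contains his Propositions 9, 11 and 13.

**Proposition 6** *For almost every sequence of draws there is a $w$ such that $p^*_{pc}\le p^*_{rrc}\le V_\beta$ for all finite $m>w$. If the pool is quasi-homogeneous, $w$ can be chosen independently of the draws. For every $\rho\in(0,1)$, $\Pr(p^*_{cip}\ge p^*_{pc})>0$.*

A higher price must be weighed against the sales lost to repeated experiments. Let $\lambda_\alpha$ be the limiting share of type $\alpha$'s turns on which she sells at $p^*$, and let $\lambda=\sum_\alpha\pi(\alpha)\lambda_\alpha$.

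**Proposition 7** *(i) In each of the three cases, with $m>K$ in the second, the following hold almost surely. All but finitely many sales are at $p^*$, and the shares $\lambda_\alpha$ exist. Long-run average revenue and utility are*
$$\lambda p^*\qquad\text{and}\qquad\sum_{\alpha\in A}\pi(\alpha)\lambda_\alpha u_\alpha(p^*).$$
*Under perfect information and random observation, $\lambda=1$. Under memory $m$, $\lambda\ge1-K/(m+1)$.*

*(ii) There is a game with three prices and two risk-neutral types in which the expected long-run average of revenue, and of utility, is $3/2$ under perfect information. In the same game these averages are almost surely $2$ under random observation, and at least $2m/(m+1)>3/2$ under any finite memory $m\ge4$.*

In particular, every $\lambda_\alpha$ tends to one as memory grows, and either kind of forgetting can make sellers strictly better off. This completes Cotton's main result.

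Two of his informal remarks do not hold in general. The probability of announcing $p^*_{rrc}$ in a given period need not converge, and memory $m$ can lower revenue for every large $m$. A counterexample to both follows the proof of Proposition 7.

### 3.6 The Long-Term Price

With one more argument, the comparison of prices can be made unconditional.

**Proposition 8** *There is a nonrandom price $\bar p\le V_\beta$ such that no sale takes place above $\bar p$, whichever subsets of the past the sellers observe. For every finite $m>K$ and every constant $\rho\in(0,1)$, almost surely*
$$p^*_{pc}\le\bar p=p^*_{rrc}=p^*_{cip}.$$

Thus one may always take $w=K$ in Proposition 6, and the positive probability there is one. Cotton suggests that finite memory can lead to a lower convention price (his footnote 12), and that the limit under random observation is generally not unique (his Section 3.4). Proposition 8 rules out both, the first for $m>K$.

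## 4 Concluding Remarks

Convergence in Cotton's game depends on little more than a finite grid and sellers who price within the range they observe. The form of the objective (1) is needed only to determine where the price settles.

Like Cotton's propositions, our results concern myopic sellers, identical buyers, and no inference from missing records. We do not address his informal discussion of forward-looking sellers. Differences among buyers would call for another argument, since one rejection would no longer rule out a price.

## 5 Proofs

Let $x_t(p)$ be the probability that $p_t=p$, given everything that happened before period $t$. Let $N_t(p)$ count the announcements of $p$ before period $t$. We apply Lévy's conditional Borel–Cantelli lemma (Williams 1991, Section 12.15) to the events $\{p_t=p\}$.

**Lemma 9 (Lévy)** *Almost surely, each $p\in D$ is announced infinitely often if and only if $\sum_t x_t(p)=\infty$. In that case $N_t(p)/\sum_{s<t}x_s(p)\to1$.*

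Propositions 3–6 need only the "if" direction. It holds because, for every positive integer $k$,
$$E\sum_t x_t(p)\mathbf 1\{N_t(p)<k\}=E\sum_t\mathbf 1\{p_t=p,\ N_t(p)<k\}\le k.$$
Below we work on a path where the lemma holds. "Late" means from some period on along that path.

**Proof of Propositions 3 and 4.** Let $K<m\le\infty$. A rejected price is not announced during the next $m$ periods, so
$$\text{any } m+1 \text{ consecutive periods contain at most } K \text{ rejections.}\tag{2}$$
Hence sales never stop. After the first one, the latest sale is at most $K+1\le m$ periods old, so every seller sees it and sale prices never fall. All late sales and lower bounds therefore equal $p^*$, and no late convention has another price.

Let $b$ be the smallest upper bound that occurs infinitely often, and suppose that $[p^*,b)$ is not a convention. Whenever this range occurs, the prices in $(p^*,b)$ have a fixed positive total probability. By Lemma 9, one of them, say $p$, is announced infinitely often. It is rejected each time, so the next upper bound is at most $p<b$. This contradicts the choice of $b$. Thus $[p^*,b)$ is a convention, and it occurs infinitely often.

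All late upper bounds are at least $b$. If $m=\infty$ or $b=\bar V$, they all equal $b$, and the convention is permanent. Otherwise $b$ is rejected infinitely often, and each late rejection of $b$ holds the range at $[p^*,b)$ for the next $m$ periods.

For the second claim of Proposition 3, choose priors with $1-f_\alpha(V_{\min})<u_\alpha(V_{\min})/u_\alpha(V_{\max})$ for every $\alpha$. By (1), the initial range is then a convention at $V_{\min}$, and it never changes. ∎

**Proof of Proposition 5.** Fix $p>p^*$. If $p$ is announced finitely often, then $x_t(p)\to0$ by Lemma 9. Otherwise $p$ is rejected infinitely often. A seller can announce it only if she misses all its earlier announcements, so again
$$x_t(p)\le(1-\rho)^{N_t(p)}\to0.$$

A seller can announce less than $p^*$ only if she misses every sale at $p^*$, so
$$\sum_{p<p^*}x_t(p)\le(1-\rho)^{N_t(p^*)}.\tag{3}$$
The left side is eventually at most $1-\rho$, because either $p^*$ is sold at some time or the sum is empty. Therefore $\liminf_t x_t(p^*)\ge\rho$. Lemma 9 gives $N_t(p^*)\to\infty$, and (3) now gives $x_t(p^*)\to1$.

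Conditioning on type $\alpha$ multiplies the probability of any other price by at most $1/\pi(\alpha)$, so the limit holds for every type. Finally, let $M_t$ be the largest of $V_{\min}$ and the sale prices before $t$. Then $M_t=p^*$ eventually, and $\Pr(p_t=M_t)=E\,x_t(M_t)\to1$ by bounded convergence. Hence $\Pr(p_t=p^*)\to1$. ∎

**Proof of Proposition 6.** Fix the draws, and let $T$ be the period of the first sale at $p^*_{pc}$ under perfect information. If the first $T$ sellers in another case see the whole past, the same sale takes place, and so $p^*\ge p^*_{pc}$.

Under memory $m>w=\max\{K,T\}$, they do see the whole past. Under random observation, they do so with probability $\rho^{T(T-1)/2}>0$. Under quasi-homogeneity, $T$ has a nonrandom bound. ∎

**Proof of Proposition 7.** (i) Under perfect information, every late period is a sale at $p^*$. Under random observation, $x_t(p^*)\to1$ and Lemma 9 give $N_t(p^*)/t\to1$. The right side of (3) is then summable, so lower prices are announced only finitely often. Since type $\alpha$ is drawn with limiting frequency $\pi(\alpha)$, every $\lambda_\alpha$ equals one in both cases.

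Under memory $m$, the types and prices of the last $m$ periods form a finite time-homogeneous Markov chain. The visit frequencies of such a chain converge almost surely, so the $\lambda_\alpha$ exist. All late sales are at $p^*$, so (2) gives $\lambda\ge1-K/(m+1)$. In each case, summing payoffs over types gives the two averages.

(ii) Let $D=\{1,2,3\}$ and $V_\beta=2$, so that $K=1$. Take two equally likely types with $u_\alpha(p)=p$. The table lists their priors and objectives (1), each up to a positive factor. Best replies are in bold.

| Type | Prior on $1,2,3$ | Prices $1,2,3$, no rejection seen | Prices $1,2$, range $[1,3)$ |
|---|---|---|---|
| I | $2,1,3$ | $6,8,\mathbf 9$ | $\mathbf 3,2$ |
| II | $3,2,2$ | $7,\mathbf 8,6$ | $\mathbf 5,4$ |

When no rejection is seen, a lower bound of $2$ removes price $1$ and leaves the best replies unchanged.

Consider perfect information. If type I comes first, price $3$ is rejected and $p^*_{pc}=1$. If type II comes first, $p^*_{pc}=2$. The expected average is $3/2$.

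Under either kind of forgetting, let $z_t$ be the probability, given the past, that the seller sees no rejection. Then $x_t(3)=z_t/2\le x_t(2)$. If $2$ were never announced, Lemma 9 would give $\sum_t z_t<\infty$, and hence only finitely many announcements of $3$. But then $z_t$ would eventually be a positive constant, a contradiction. So $p^*=2$ almost surely, and part (i) gives the stated averages. ∎

If the pool in this example contains only type I, then memory $m\ge2$ produces a cycle of one rejection at $3$ and $m$ sales at $1$. The probability of a sale in period $t$ does not converge. Average revenue is $m/(m+1)$, against $1$ under perfect information.

**Proof of Proposition 8.** Call $S\subseteq D\cup\{\bar V\}$ *closed* if it contains $V_{\min}$, $\bar V$, and every type's best replies to every range $[a,b)$ with $a,b\in S$ and $a\le V_\beta<b$. The intersection $R$ of all closed sets is closed. Put
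$$\bar p=\max\{p\in R:p\le V_\beta\}.$$
By induction on $t$, every announced price lies in $R$, whatever sellers observe. Hence $p^*\le\bar p$.

Now consider either kind of forgetting. Let $B$ consist of $\bar V$ and the prices rejected infinitely often. Let $y_t(b)$ be the probability, given the past, that the period-$t$ range is $[a,b)$, evaluated at $a=p^*$. We claim that
$$\sum_t y_t(b)=\infty\quad\text{for every } b\in B.\tag{4}$$
Let $c$ be the highest price announced infinitely often, and let $n<\infty$ be the total number of rejections at prices above $c$.

Under memory $m$, each late rejection of $b$ is followed by the range $[p^*,b)$. A late seller who announces $c$ sees no rejection at or below $c$, and those above $c$ have left her window. Her range is therefore $[p^*,\bar V)$. This proves (4) for memory $m$.

Under random observation, for late $t$,
$$y_t(b)\ge\rho^2x_t(b)\quad(b\in B\setminus\{\bar V\}),\qquad y_t(\bar V)\ge\rho(1-\rho)^n x_t(c).$$
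For the first bound, announcing $b$ requires missing all rejections below $b$. Independently of that event, the seller sees a given sale at $p^*$ and a given rejection of $b$ with probability $\rho^2$. For the second, announcing $c$ requires missing all rejections at or below $c$. Independently of that event, she sees a given sale at $p^*$ and misses the other $n$ rejections with probability $\rho(1-\rho)^n$. Lemma 9 now gives (4).

If $p$ is a best reply of some type to $[p^*,b)$ with $b\in B$, then $x_t(p)$ is at least a positive constant times $y_t(b)$. By (4) and Lemma 9, $p$ is announced infinitely often. So either $p=p^*$ or $p\in B$.

It follows that $S=\{p\in D:p\le p^*\}\cup B$ is closed. Indeed, take $a,b\in S$ with $a\le V_\beta<b$, so that $a\le p^*$ and $b\in B$. The lower bound enters the objective in (1) only through a constant factor. Any best reply to $[a,b)$ that exceeds $p^*$ is therefore also a best reply to $[p^*,b)$, and so lies in $B$. Hence $R\subseteq S$, which gives $\bar p\le p^*$. ∎
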